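# ON THE LOCAL CONVERGENCE OF NONLINEAR SUCCESSIVE OVERRELAXATION AT ISOLATED SINGULAR ZEROS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

Brown and Dennis [2, Theorem 1] proved that nonlinear successive overrelaxation (NLSOR) converges locally to a zero $x^*$ of a $C^1$ map when the linear SOR matrix $H^*$ at $x^*$ has spectral radius less than one. This forces the Jacobian at $x^*$ to be nonsingular. We keep their method, their smoothness class and their requirement of a nonzero diagonal, and we allow the Jacobian to have positive nullity. Local convergence will always include stability.

* For any nullity, Theorem 1 gives a necessary and sufficient condition for local convergence that survives small relative errors in each sweep.
* Suppose that $x^*$ is isolated, that the powers of $H^*$ converge, and that a reduced map on the null space satisfies an area contraction condition. For any nullity, Theorem 2 shows that NLSOR then converges locally if and only if a Brouwer index is positive.
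* Suppose that $x^*$ is isolated and the nullity is at most two. Theorem 3 shows that NLSOR converges locally whenever the linear SOR matrices at nearby points satisfy $\|H(x)^{n+1}-H(x)^n\|\le C/n$. Theorem 4 shows that this fails for nullity three.

Each of Theorems 1–3 contains the theorem of [2] as the case of nullity zero. Section 4 extends them to Newton-like methods.

The nonsingular theory is given in [14, Ch. 10]. The results known to us for singular problems assume a linear system [10], a potential or an order structure [1], [14, Chs. 13–14], or a manifold of minimizers [15]. We assume none of these. On the other hand, we do not treat nonisolated zeros and we claim no rate. For smooth maps, critical cases are classically studied by centre manifolds [3], which settle nullity one. That theory does not apply here, since the NLSOR map of a $C^1$ system is in general only continuous.

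## 2. Matrix Formulation and Reduction of the Method.

Let $\Omega_0\subset\mathbb R^N$ be open, let $F=(f_1,\dots,f_N)^T\in C^1(\Omega_0)$, and write $f_{ij}=\partial f_i/\partial x_j$. Throughout, $F(x^*)=0$, $f_{ii}(x^*)\ne0$ for all $i$, and $\omega>0$. We take $x^*=0$. NLSOR [2], [14], [17] is the iteration

$$x_i^{n+1}=x_i^n-\omega\frac{f_i(x^{n,i})}{f_{ii}(x^{n,i})},\qquad x^{n,i}=(x_1^{n+1},\dots,x_{i-1}^{n+1},x_i^n,\dots,x_N^n)^T. \tag{2.1}$$

Let $D(x)$ and $L(x)$ be the diagonal and strictly lower triangular parts of $J(x)=F'(x)$, and put

$$M(x)=L(x)+\omega^{-1}D(x),\qquad H(x)=I-M(x)^{-1}J(x).$$

A star denotes evaluation at $x^*$. (The matrix called $H^*$ in [2] is the negative of ours.) Set

$$\Phi=(M^*)^{-1}F,\qquad T=\Phi'(0)=I-H^*.$$

One sweep of (2.1) is a map $G$ which is continuous near $0$ and fixes $0$. As in [2], the mean value theorem applied to $f_i(x^{n,i})-f_i(x^n)$ gives $G(x)=x-A(x)^{-1}F(x)$, where $A(x)\to M^*$ as $x\to0$. Hence

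$$G(x)=x-\Phi(x)+o(|\Phi(x)|)\qquad(x\to0). \tag{2.2}$$

Call $\{x^n\}$ an *$\varepsilon$-sequence* if

$$|x^{n+1}-x^n+\Phi(x^n)|\le\varepsilon|\Phi(x^n)|. \tag{2.3}$$

We say that $0$ *attracts* a family of sequences or curves if every neighborhood of $0$ contains a smaller one with this property: each member of the family starting in the smaller neighborhood, however it is continued, stays in the larger one and tends to $0$.

NLSOR *converges locally* if $0$ attracts the sequences (2.1). It *converges robustly* if $0$ attracts the $\varepsilon$-sequences for some $\varepsilon>0$. Neither notion depends on the norm. By (2.2), robust convergence implies local convergence. It means exactly that a small fixed relative error can be tolerated in every correction $G(x^n)-x^n$.

The matrix $H^*$ is *semiconvergent* if $P=\lim (H^*)^n$ exists. Equivalently, its eigenvalues other than $1$ lie in the open unit disc, and $\ker T^2=\ker T$. In that case $P$ projects onto $K=\ker J^*$ along an invariant subspace $W$, and $\rho(H^*|_W)<1$. Any inner product on $K$ then extends to $\mathbb R^N$ so that

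$$K\perp W,\qquad q=\|H^*|_W\|<1.$$

Since $T|_W$ is invertible, the equation $(I-P)\Phi(u+w)=0$ defines a $C^1$ function $w(u)\in W$ of small $u\in K$, with $w(0)=0$ and $w'(0)=0$. This is the Lyapunov–Schmidt reduction. The *reduced map* is

$$g(u)=\Phi(u+w(u))\in K,\qquad g(0)=0,\quad g'(0)=0.$$

Every small $x$ can be written uniquely as $x=u+w(u)+v$ with $u\in K$ and $v\in W$. The mean value theorem gives

$$\Phi(x)=g(u)+Tv+o(|v|)\qquad(x\to0). \tag{2.4}$$

An *$\varepsilon$-path* of $g$ is a Lipschitz curve $u(t)$ with $|\dot u+g(u)|\le\varepsilon|g(u)|$ almost everywhere.

## 3. Local Convergence of Nonlinear Successive Overrelaxation at Singular Zeros.

**THEOREM 1.** (Robust Convergence of NLSOR). *The following are equivalent.*

(a) *NLSOR converges robustly to $x^*$.*

(b) *$H^*$ is semiconvergent, and $0$ attracts the $\varepsilon$-paths of $g$ for some $\varepsilon>0$.*

(c) *$H^*$ is semiconvergent, and there are $c>0$ and a $C^1$ function $V$ near $0$ in $K$ such that, for small $u\ne0$,*

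$$V(u)>V(0),\qquad \langle\nabla V(u),g(u)\rangle>c\,|\nabla V(u)|\,|g(u)|.$$

If $\rho(H^*)<1$, then $K=\{0\}$ and (b), (c) hold trivially.

*Proof.* (a) ⇒ (b). Let $0$ attract the $\varepsilon$-sequences. If $\|E\|\le\varepsilon$, the orbits of the $C^1$ map $x\mapsto x-(I+E)\Phi(x)$ are $\varepsilon$-sequences. The derivative at a stable fixed point has spectral radius at most one, so

$$\rho(I-(I+E)T)\le1. \tag{3.1}$$

Taking $E=\varepsilon I$ gives $|1-(1+\varepsilon)\mu|\le1$ for each eigenvalue $\mu$ of $T$. Thus $\mu=0$ or $|1-\mu|<1$. Suppose that $Tb=a\ne0$ and $Ta=0$. For small $t>0$ choose $E$ with $\|E\|\le\varepsilon$ and $Ea=-tb$. Then

$$(I+E)T(a-tb)=-t(a-tb),$$

contrary to (3.1). Hence $H^*$ is semiconvergent.

Fix a small $\eta>0$ and a ball about $0$ in $K$ on which $\|g'\|,\|w'\|\le\eta$. An $\eta$-path in this ball satisfies $|\dot u|\le2\eta|u|$ and $|\frac{d}{dt}g(u)|\le2\eta|g(u)|$. If $u(n)$ lies in the ball of half the radius, Gronwall's inequality gives

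$$|u(t)|\le2|u(n)|,\qquad |g(u(t))-g(u(n))|\le4\eta|g(u(n))|\qquad(n\le t\le n+1).$$

Put $x^n=u(n)+w(u(n))$, so that $\Phi(x^n)=g(u(n))$. Integration over $[n,n+1]$ yields (2.3) with $O(\eta)$ in place of $\varepsilon$. For small $\eta$, it follows from (a) that $0$ attracts the $\eta$-paths.

(b) ⇒ (a). Let $0$ attract the $\varepsilon_0$-paths. In particular, $0$ is an isolated zero of $g$. Fix $\eta>0$ with $4\eta\le1-q$ and $8\eta\le\varepsilon_0$. Write $x^n=u^n+w(u^n)+v^n$, $a_n=|g(u^n)|$ and $b_n=|v^n|$.

*Claim.* If $\varepsilon$ and $|x^n|$ are small enough, then (2.3) implies

$$\begin{aligned}
|u^{n+1}-u^n+g(u^n)|&\le\eta(a_n+b_n),\\
b_{n+1}&\le qb_n+\eta(a_n+b_n),\\
|g(u)-g(u^n)|&\le\eta(a_n+b_n)\quad\text{for } u\in[u^n,u^{n+1}].
\end{aligned}$$

*Proof of Claim.* By (2.4), $x^{n+1}-x^n=-g(u^n)-Tv^n+e$, where $|e|\le(O(\varepsilon)+o(1))(a_n+b_n)$. Projection on $K$ gives the first inequality, and hence $|u^{n+1}-u^n|\le2(a_n+b_n)$. Projection on $W$ gives

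$$v^{n+1}=H^*v^n+(I-P)e-\big(w(u^{n+1})-w(u^n)\big).$$

The other two inequalities follow because $w'$ and $g'$ are continuous and vanish at $0$.

Now let $x^0$ be small. As long as $b_n>a_n$, the Claim gives

$$b_{n+1}\le\tfrac12(1+q)b_n,\qquad |u^{n+1}-u^n|\le2b_n.$$

Thus $|x^n|=O(|x^0|)$ uniformly, up to and including the first index $m$ with $b_m\le a_m$. If there is no such index, then $b_n\to0$ and $u^n$ converges to a small zero of $g$, which must be $0$.

If $b_n\le a_n$, then

$$b_{n+1}\le(q+2\eta)a_n\le(1-2\eta)a_n\le a_{n+1},$$

so this inequality persists. Moreover, for $u\in[u^n,u^{n+1}]$,

$$|u^{n+1}-u^n+g(u)|\le4\eta a_n\le8\eta|g(u)|.$$

The polygon through $u^m,u^{m+1},\dots$, with each side traversed in unit time, is therefore an $\varepsilon_0$-path. By (b) and induction, the iterates stay where the Claim applies, remain arbitrarily small with $x^0$, and tend to $0$.

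(b) ⇔ (c). If (c) holds, $V$ is a strict Lyapunov function for the $c$-paths, which gives (b). For the other direction we use the converse Lyapunov theorem [5], in the local form of [18]. It concerns an upper semicontinuous inclusion $\dot u\in\mathcal F(u)$ with nonempty compact convex values. If $0$ attracts all its solutions, there is a smooth positive definite $V$ near $0$ with $\langle\nabla V(u),\xi\rangle<0$ for all $u\ne0$ and $\xi\in\mathcal F(u)$. Taking for $\mathcal F(u)$ the closed ball with center $-g(u)$ and radius $\varepsilon|g(u)|$ gives (c) with $c=\varepsilon$. ∎

We next replace the unknown function $V$ by a topological invariant. We say that $g$ satisfies the *area condition* if there are an inner product on $K$ and a constant $c>0$ such that, for all small $u$, the matrix $S=g'(u)$ satisfies

$$\langle Se_1,e_1\rangle+\langle Se_2,e_2\rangle\ \ge\ c\,\big|\langle Se_1,e_2\rangle-\langle Se_2,e_1\rangle\big| \tag{3.2}$$

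for all orthonormal $e_1,e_2\in K$. The condition is void if $\dim K\le1$. It holds if the two smallest eigenvalues of the symmetric part of $S$ have sum at least $2c\|S\|$, so it is a scale-invariant form of the condition of Hartman and Olech [9]. Since $g'(u)$ is a Schur complement of $\Phi'(u+w(u))$, it suffices to check (3.2) for these Schur complements at all nearby $x$, without computing $w$.

We write $\operatorname{ind}$ for the Brouwer index of an isolated zero at $0$. Note that $\operatorname{ind}\Phi=\operatorname{ind}((D^*)^{-1}F)$, which does not depend on $\omega$.

**THEOREM 2.** (Index Criterion). *Let $x^*$ be an isolated zero, let $H^*$ be semiconvergent, and let $g$ satisfy the area condition. The following are equivalent.*

(a) *NLSOR converges robustly to $x^*$.*

(b) *NLSOR converges locally to $x^*$.*

(c) $\operatorname{ind}\Phi>0$.

*When they hold, $\operatorname{ind}\Phi=1$.*

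*Proof.* We know that (a) implies (b). That (b) implies $\operatorname{ind}\Phi=1$ is a standard argument (see [11]). The iterates of $G$ tend to $0$ uniformly on a small closed ball. For large $p$, the map $G^p$ sends this ball into its interior and fixes only $0$, so $\operatorname{ind}(I-G^p)=1$. For prime $p$ one has $\operatorname{ind}(I-G^p)\equiv\operatorname{ind}(I-G)\pmod p$ [8]. Hence $\operatorname{ind}(I-G)=1$, and (2.2) gives $\operatorname{ind}\Phi=1$.

Assume (c). We shall verify condition (b) of Theorem 1, and may suppose $K\ne\{0\}$. By (2.4) and $\det(T|_W)>0$, we have $\operatorname{ind}g=\operatorname{ind}\Phi>0$. Let $B$ be a closed ball about $0$ in $K$ on which (3.2) holds and $g$ has no other zero. Let $h=g-y$, where $y\in K$ is any constant. Then $h'=g'$.

*Claim 1.* Every closed Lipschitz curve $\gamma$ in $B$ satisfies

$$c\,\Big|\oint\langle h(\gamma),\dot\gamma\rangle\Big|\le\oint|h(\gamma)\wedge\dot\gamma|.$$

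*Proof of Claim 1.* We adapt the idea, used by Li and Muldowney [12] to exclude periodic orbits, of deforming a spanning surface of nearly least area. Let $\mathcal A$ be the infimum of the areas of Lipschitz maps from the unit disc to $K$ with boundary $\gamma$. Given small $t>0$, choose such a map $\sigma$ with area at most $\mathcal A+t^2$. The nearest point projection onto $B$ does not increase area, so we may assume that $\sigma$ takes values in $B$.

Let $\theta$ be the left side of (3.2), evaluated on an oriented orthonormal basis of the tangent plane of $\sigma$. Since

$$|(I-tS)e_1\wedge(I-tS)e_2|=1-t\theta+O(t^2),$$

the map $\sigma-th(\sigma)$ has area at most $\mathcal A-t\int_\sigma\theta\,dA+O(t^2)$. The annulus $\gamma-sh(\gamma)$, $0\le s\le t$, has area at most $t\oint|h\wedge\dot\gamma|+O(t^2)$. The constants do not depend on $\sigma$. Together these two pieces form a Lipschitz disc with boundary $\gamma$, whose area is at least $\mathcal A$. Therefore

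$$\int_\sigma\theta\,dA\le\oint|h\wedge\dot\gamma|+O(t).$$

By Stokes' theorem,

$$\oint\langle h,\dot\gamma\rangle=\int_\sigma\big(\langle Se_1,e_2\rangle-\langle Se_2,e_1\rangle\big)\,dA.$$

Apply (3.2) and let $t\to0$.

*Claim 2.* Let $\varepsilon_0=c/(2+2c)$, and suppose $h$ has finitely many zeros in $B$. An $\varepsilon_0$-path of $h$ which stays in $B$ as $t\to+\infty$, or as $t\to-\infty$, tends to a zero in that direction. No nonconstant $\varepsilon_0$-paths in $B$ join zeros in a cycle, even a cycle of length one.

*Proof of Claim 2.* Along an $\varepsilon_0$-path,

$$-c\langle h,\dot u\rangle-|h\wedge\dot u|\ge\big(c(1-\varepsilon_0)-\varepsilon_0\big)|h|^2=\tfrac c2|h|^2.$$

Suppose finitely many arcs of such paths in $B$ are joined into a closed curve by segments of total length $\ell$. Claim 1 gives

$$\sum_{\text{arcs}}\int|h(u)|^2\,dt\le\varepsilon_0^{-1}\,\ell\,\max_B|h|. \tag{3.3}$$

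With a single arc, this shows that $|h(u(t))|^2$ is integrable along any path in $B$. It is also Lipschitz, so it tends to $0$ at an infinite end, and the path tends to a zero. For a cycle, we can truncate its paths so that $\ell\to0$. Then (3.3) shows that they are all constant.

Taking $h=g$, we obtain in particular:

$$\text{the only }\varepsilon_0\text{-path of }g\text{ lying in }B\text{ for all real }t\text{ is }u\equiv0. \tag{3.4}$$

*Claim 3.* The flow $\dot u=-g(u)$ has a compact positively invariant neighborhood $Q$ of $0$ in the interior of $B$.

*Proof of Claim 3.* We use the Conley index [6], cutting off the fields outside a neighborhood of $B$. By (3.4), $B$ is an isolating neighborhood with invariant set $\{0\}$. Choose an index pair $(Q_1,Q_0)$ in its interior. Thus $Q_1$ is a compact neighborhood of $0$, and an orbit can leave $Q_1$ only after meeting the compact subset $Q_0$. Let $\beta_j$ be the rank of the Čech cohomology group $\check H^j(Q_1,Q_0)$.

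Let $y$ be a small regular value of $g$. By continuation, the maximal invariant set in $B$ of $\dot u=-h(u)$ has the same Conley index. The zeros of $h$ in $B$ are finite in number, and by Claim 2 they form a Morse decomposition of that set.

At such a zero, $S=h'$ is nonsingular. By (3.2), its trace on any invariant plane is nonnegative, and can vanish only if $S$ is symmetric on that plane. Hence its nonreal eigenvalues have positive real part, and at most one eigenvalue, counted with multiplicity, is negative. Each zero is therefore hyperbolic. Its unstable dimension is $0$ if $\det S>0$ and $1$ if $\det S<0$. Let $n_0$ and $n_1$ count the two kinds, so that $n_0-n_1=\operatorname{ind}g>0$.

The Morse relation of Conley and Zehnder [7] states that

$$n_0+n_1t=\sum_j\beta_jt^j+(1+t)R(t),$$

where $R$ has nonnegative coefficients. Thus $\beta_j=0$ for $j\ge2$, and $t=-1$ gives $\beta_0-\beta_1>0$. In particular $\beta_0>0$, so $Q_1$ has a nonempty, relatively open and closed subset $Q$ disjoint from $Q_0$.

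An orbit starting in $Q$ stays in $Q$ while it stays in $Q_1$, by connectedness. It never meets $Q_0$, so it never leaves. By Claim 2 it tends to $0$. Hence $0\in Q$, and $Q$ is a neighborhood of $0$. This proves Claim 3.

We finish with two compactness arguments. Paths in $B$ are uniformly Lipschitz, and their defining inequality passes to locally uniform limits in its integrated form

$$\Big|u(t)-u(s)+\int_s^tg(u)\Big|\le\varepsilon\int_s^t|g(u)|.$$

Also $|\dot u|=O(|u|)$, so the time needed to reach a fixed distance from $0$ tends to infinity as the starting point tends to $0$.

First, for some $\varepsilon\in(0,\varepsilon_0]$, all $\varepsilon$-paths of $g$ starting near enough to $0$ stay in $B$. Otherwise there are $\varepsilon_j$-paths, with $\varepsilon_j\to0$ and starting points tending to $0$, which reach $\partial B$. Shift the first such time to $0$ and pass to a limit. We get an orbit of the flow which lies in $B$ for $t\le0$ and ends on $\partial B$. By Claim 2 it tends to $0$ as $t\to-\infty$. It therefore meets $Q$ and cannot reach $\partial B$, a contradiction.

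Fix this $\varepsilon$. The paths just considered tend to $0$ by Claim 2. If stability failed, paths starting arbitrarily near $0$ would reach a fixed distance from $0$. Shifting time and passing to a limit would contradict (3.4). Thus $0$ attracts the $\varepsilon$-paths, and Theorem 1 gives (a). ∎

**COROLLARY.** *Let $x^*$ be isolated, let $J^*$ be symmetric and positive semidefinite with rank at least $N-1$, and let $0<\omega<2$. Then NLSOR converges locally to $x^*$ if and only if $\operatorname{ind}F=1$.*

*Proof.* The diagonal of $J^*$ is positive. For a positive semidefinite matrix with positive diagonal, the SOR matrix is semiconvergent when $0<\omega<2$ [10]. The area condition is void, so Theorem 2 applies. ∎

No symmetry is required away from $x^*$. The next criterion mentions neither the reduced map nor an index. Its hypothesis is the estimate associated with Ritt's condition in the linear theory (see [13]).

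**THEOREM 3.** (Local Convergence of NLSOR). *Let $x^*$ be an isolated zero with $\dim\ker J^*\le2$. Suppose there is a constant $C$ such that*

$$\|H(x)^{n+1}-H(x)^n\|\le C/n \tag{3.5}$$

*for all $n\ge1$ and all $x$ near $x^*$. Then NLSOR converges locally, and indeed robustly, to $x^*$.*

If $\rho(H^*)<1$, the left side of (3.5) decays geometrically, uniformly near $x^*$, and $J^*$ is nonsingular. So the hypotheses of [2] imply ours.

*Proof.* By (3.5), $(H^*)^nT\to0$, which implies that $H^*$ is semiconvergent. By Theorem 1 we may suppose $K\ne\{0\}$.

Let $x=u+w(u)$, and put

$$T(x)=I-H(x)=M(x)^{-1}M^*\Phi'(x).$$

Let $P(x)$ be the spectral projection of $T(x)$ for its eigenvalues near $0$. Then $P(x)\to P$ as $u\to0$. Hence $Z\xi=P(x)(\xi+w'(u)\xi)$ defines an isomorphism of $K$ onto the range of $P(x)$, and $Z$ tends to the inclusion of $K$. Since $\Phi'(x)(\xi+w'(u)\xi)=g'(u)\xi$,

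$$Y(u):=Z^{-1}T(x)Z=Z^{-1}P(x)M(x)^{-1}M^*g'(u)=(I+o(1))\,g'(u).$$

For small $u$, (3.5) gives

$$\|(I-Y)^nY\|\le C'/n. \tag{3.6}$$

In particular $Y$ has no negative eigenvalue. So $\det Y\ge0$, and therefore $\det g'(u)\ge0$.

*Claim.* There is $c>0$ such that $\operatorname{tr}g'(u)\ge c\|g'(u)\|$ for small $u$.

*Proof of Claim.* Otherwise there are $u_j\to0$ such that $s_j=\|g'(u_j)\|>0$ and $g'(u_j)/s_j\to S_0$, with $\|S_0\|=1$ and $\operatorname{tr}S_0\le0$. Note that $s_j\to0$ and $Y(u_j)/s_j\to S_0$. Fix $t>0$ and take $n=\lfloor t/s_j\rfloor$ in (3.6). In the limit,

$$\|e^{-tS_0}S_0\|\le C'/t.$$

Thus every nonzero eigenvalue of $S_0$ has positive real part. If $S_0$ were nilpotent, $e^{-tS_0}S_0$ would be a nonzero polynomial in $t$ tending to zero, which is impossible. Hence $\operatorname{tr}S_0>0$, a contradiction.

If $\dim K=2$, the left side of (3.2) is the trace, so the Claim gives the area condition. If $\dim K=1$, that condition is void. In both cases the trace and determinant of $g'$ are nonnegative, so $\det(g'+\delta I)>0$ for $\delta>0$. The map $g(u)+\delta u$ thus has positive Jacobian and vanishes at $0$. For small $\delta$, its degree on a fixed small ball is at least one and equals $\operatorname{ind}g=\operatorname{ind}\Phi$. Theorem 2 completes the proof. ∎

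Theorem 3 is a local, discrete relative of the Markus–Yamabe problem, which asks whether pointwise stability of the Jacobian implies global stability of a flow. The answer there is positive in the plane, by work of Feßler, Glutsyuk and Gutiérrez (see [16]), and negative in dimension three [4]. Pires and Rabanal [16] treat planar fields with degenerate Jacobians. Their stability theorem assumes a hyperbolic zero, but the perturbations $g-y$ and $g+\delta u$ used above appear in their arguments. The example of [4] is locally stable, so we need a different one.

**THEOREM 4.** (Sharpness). *There is a $C^1$ map $F:\mathbb R^6\to\mathbb R^6$ with $D(x)\equiv I$, whose only zero is $0$, such that $\dim\ker J^*=3$ and (3.5) holds for $\omega=1$. Yet NLSOR with $\omega=1$ fails to converge to $0$ from starting points arbitrarily near $0$.*

*Proof.* Use cylindrical coordinates $(r,\varphi,z)$ for $y\in\mathbb R^3$, and put $\alpha=r/|y|$, $\zeta=z/|y|$. Define

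$$X=a\,e_r+\Lambda b\,e_\varphi+d\,e_z,\qquad a=\frac{r(\alpha^4-\frac12)}{18},\quad b=r(2-\zeta),\quad d=|y|-3z.$$

This field is smooth for $y\ne0$ and positively homogeneous of degree one. In the frame $(e_r,e_\varphi,e_z)$,

$$X'=\begin{pmatrix}a_r&-\Lambda b/r&a_z\\ \Lambda b_r&a/r&\Lambda b_z\\ d_r&0&d_z\end{pmatrix},$$

where $b_r=2-\zeta^3$, $b_z=-\alpha^3$, $d_r=\alpha$, $d_z=\zeta-3$, and

$$a_r+a/r=\frac{2\alpha^4+4\alpha^4\zeta^2-1}{18}\le\frac{\alpha^4}{3}-\frac1{18}.$$

Put

$$m=(2-\zeta)(2-\zeta^3)\ge1,\qquad \nu=3-\zeta-\frac{\alpha^4}{2-\zeta^3}\ge1.$$

The characteristic polynomial $\lambda^3+c_1\lambda^2+c_2\lambda+c_3$ of $X'$ has

$$c_1\ge\nu+\tfrac1{18},\qquad c_2=\Lambda^2m+O(1),\qquad c_3=\Lambda^2m\nu+O(1).$$

These estimates are uniform in $y$ and $\Lambda$, and extend to the axis by continuity. Fix $\Lambda$ so large that $c_3>0$ and $c_1c_2>c_3$ everywhere. By the Routh–Hurwitz criterion, the matrices $-X'(y)$ have their eigenvalues in the open right half-plane. In particular $X(y)=X'(y)y\ne0$ for $y\ne0$.

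These matrices form a compact set. Let $\mathcal S$ be a compact neighborhood of it with the same spectral property. The positive definite solution $\Pi$ of $S^T\Pi+\Pi S=I$ depends continuously on $S\in\mathcal S$. Hence there are $C_0,\mu,t_0>0$ with

$$\|(I-tS)^n\|\le C_0e^{-\mu nt}\qquad(S\in\mathcal S,\ 0\le t\le t_0). \tag{3.7}$$

For small $\delta>0$ put

$$\tau(s)=\frac{\delta s^\delta}{1+s^\delta},\qquad h(y)=-\tau(|y|)X(y),\qquad h(0)=0.$$

Then $h\in C^1$ and $h'(0)=0$. Since $\tau\le\delta$ and $0\le s\tau'/\tau\le\delta$, we have $h'(y)=tS$ with $t=\tau(|y|)\le t_0$ and $S\in\mathcal S$. By (3.7), $\|(I-h')^nh'\|=O(1/(n+1))$ uniformly in $y$.

For $y,v\in\mathbb R^3$ define

$$F(y,v)=(y-v,\ v-y+h(y)).$$

Its only zero is $0$, its Jacobian has unit diagonal, and the nullity at $0$ is three. For $\omega=1$ and $n\ge1$,

$$H(y,v)^n=\begin{pmatrix}0&(I-h'(y))^{n-1}\\0&(I-h'(y))^n\end{pmatrix},$$

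so (3.5) holds.

One sweep sends $(y,v)$ to $(v,\,v+tX(v))$, where $t=\tau(|v|)\le\delta$. By homogeneity, uniformly in $v\ne0$,

$$\zeta(v+tX(v))=\zeta+t\alpha^2(1-3\zeta-\zeta a/r)+O(t^2).$$

As $|a/r|\le1/36$, the coefficient of $t$ is positive near $\zeta=\frac14$ and negative near $\zeta=\frac12$. For small $\delta$, the cone $\frac14\le\zeta\le\frac12$ is therefore invariant. On this cone $\alpha^4\ge\frac9{16}$, so $a>0$ and $r$ increases at each sweep. No sequence with $v^0$ in the cone tends to $0$. ∎

## 4. Convergence of Related Methods.

Consider the Newton-like iteration

$$x^{n+1}=x^n-A(x^n)^{-1}F(x^n). \tag{4.1}$$

The following extends [2, Lemma 1] to singular zeros.

**LEMMA 1.** *Let $A$ be continuous at $x^*$, with $A(x^*)$ invertible. Define $H$, $\Phi$ and $g$ as in Section 2, with $A(x)$ in place of $M(x)$. Then Theorems 1 and 3 hold for (4.1). So does Theorem 2, provided the iteration map is continuous near $x^*$.*

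*Proof.* The iteration map satisfies (2.2). The proofs used only (2.2) and $M(x)\to M^*$, except for the implication (b) ⇒ (c) of Theorem 2, which also used the continuity of $G$. ∎

The choice $A(x)=D(x)/\omega$ is the damped method of nonlinear simultaneous displacements. The last theorem complements [2, Theorem 2] by allowing equality in every row.

**THEOREM 5.** *Let $x^*$ be isolated and let $0<\omega<1$. Suppose that $J^*$ is irreducible and that $|f_{ii}(x^*)|\ge\sum_{j\ne i}|f_{ij}(x^*)|$ for all $i$. Then each of NLSOR and damped simultaneous displacements converges locally to $x^*$ if and only if $\operatorname{ind}((D^*)^{-1}F)=1$.*

*Proof.* By dominance and irreducibility, all components of a null vector of $J^*$ have the same modulus. A null space of dimension two or more would contain a nonzero vector with a zero component. Hence $\dim K\le1$, and the area condition is void.

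For either method, the linear updates do not increase the maximum norm, so $\|H^*\|_\infty\le1$. Let $\lambda$ be an eigenvalue of $H^*$. The eigenvector equation at a component of largest modulus gives $|\lambda-(1-\omega)|\le\omega$. Thus $\lambda=1$ or $|\lambda|<1$. Since its powers are bounded, $H^*$ is semiconvergent. Theorem 2 and Lemma 1 now apply. ∎

**REMARK.** Theorem 1 characterizes robust convergence. Outside the hypotheses of Theorem 2, we do not characterize convergence of the exact iteration that is destroyed by arbitrarily small relative errors.
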